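# The Price of Ill-Conditioning in Differentially Private Regularized Consensus Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Differentially private methods for consensus optimization lose accuracy when the agents' costs are ill-conditioned. In this paper, we determine how the unavoidable loss grows with the condition number. We consider $n$ agents with $\tau$-strongly convex, $L$-smooth costs on $\mathbb R^p$, an arbitrary public convex regularizer, and a trusted coordinator with access to the costs. Two databases are adjacent if one agent's gradient changes by at most $\delta$ everywhere. Accuracy is measured by the optimality residual, i.e., the size of the smallest linear perturbation of the objective that makes the output an exact minimizer. In two or more dimensions, the residual bounds known to us grow at least as a power of $\log\kappa$, where $\kappa=L/\tau$. For $\epsilon\le1$, we develop an $(\epsilon,\gamma)$-differentially private algorithm whose residual is $O(\delta p^{3/2}2^{\log^*\kappa}/\epsilon)$ with high probability, up to logarithmic factors that do not involve $\kappa$. Here $\log^*$ is the iterated logarithm. The algorithm solves polynomially many convex programs exactly. For $\kappa\ge\max\{n^2,500n\}$ and $\gamma\le\epsilon/200$, we show that a residual of order $\delta\sqrt p\,2^{\log^*\kappa}/\epsilon$ is unavoidable, so the dependence on $\kappa$ is optimal. In the same range of $\kappa$, the optimal residual under pure differential privacy has order $\delta p\log\kappa/\epsilon$. Finally, we apply the algorithm to private market-clearing prices.**

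## I. Introduction

Many learning and resource allocation tasks ask a coordinator to minimize the sum of the agents' private costs and a public regularizer. The published solution depends on every cost, and differential privacy [1] limits what it reveals about any one of them.

Cao, Zhang, Poor and Tian [2] studied this problem for $\tau$-strongly convex costs with $L$-Lipschitz gradients. They call two databases adjacent when one agent's gradient changes by at most $\delta$ everywhere, and they bound the distance between the minimizer and the iterates of a noisy ADMM. Such a bound is governed by the least curved direction. It permits an output that badly violates the optimality conditions in strongly curved directions, or that lacks the sparsity the regularizer was meant to produce.

Their adjacency relation suggests a stronger requirement: the output should be the *exact* minimizer for a database a few adjacency steps from the true one. Up to rounding, the number of steps equals the optimality residual (the norm of the smallest subgradient at the output) divided by $\delta$. Adjacency and residual are both measured in units of gradient, so one may ask whether curvature needs to affect the answer at all.

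In this paper, we show that it does, but only through the factor $2^{\log^*\kappa}$, where $\kappa=L/\tau$. Here $\log^*\kappa$ is the number of applications of $\log_2$ that bring $\kappa$ to at most one. It is at most five for $\kappa\le2^{65536}$. The table gives the residual at constant confidence, in units of $\delta/\epsilon$ and up to absolute constants, for $\epsilon\le1$, $0<\gamma\le\epsilon/200$ and $\kappa\ge500n$.

| Privacy | Achievable | Unavoidable |
|---|---|---|
| $(\epsilon,0)$ | $p\log\kappa$ | $p\log(\kappa/n)$ |
| $(\epsilon,\gamma)$ | $p^{3/2}\,2^{\log^*\kappa}\log^3\frac{p}{\epsilon\gamma}$ | $p^{1/2}\,2^{\log^*(\kappa/n)}$ |

The main contribution is the upper bound in the second row. Its algorithm privately finds a segment along which the gradient stays small, fixes the coordinate along that segment, and skips to the next length scale at which such a segment exists. The other three entries adapt known arguments.

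The results have three limitations. A factor $p$, besides logarithms, separates the bounds in the second row. The constants are very large. Unlike [2], we let the coordinator access the costs directly, and we do not bound communication.

Related Works: Distance to the minimizer and excess cost admit private guarantees that are independent of $L$ but scale with $1/\tau$ [3], [4]. Objective perturbation [3], [5] controls the residual directly, but its privacy analysis needs each agent's curvature to be small relative to the total strong convexity. See [6] for a recent iterative version. The closest general result is that of Arora *et al.* [7], who find approximate stationary points of smooth convex losses by recursive regularization. Their bound has the optimal factor $\sqrt p$ and is polylogarithmic in the smoothness and the radius. The gradient norm was used as a score for pure privacy in [8], and it is an instance of inverse sensitivity [9].

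Iterated logarithms are familiar from one-dimensional private search [10], [11]. Cohen *et al.* [12] proved that $2^{\log^*m}$ is the right error, up to lower-order factors, for private quasi-concave optimization on $m$ points. The case $p=1$ of our bounds is essentially their result. Multidimensional algorithms for center points and halfspaces [13], [14] optimize a quasi-concave score coordinate by coordinate. That approach does not apply here, because the sublevel sets of the gradient norm need not be convex. We borrow from [15] the idea of choosing a radius privately before releasing a center, and from [16] the use of geometrically shrinking steps and noise.

## II. Problem Formulation and Algorithm Development

This section defines the problem and its accuracy measure, and then describes the algorithm.

### A. Regularized consensus optimization and its residual

Agent $i\in\{1,\dots,n\}$ has a private cost $f_i:\mathbb R^p\to\mathbb R$ from a class $\mathcal F$. The problem is

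$$\underset{x\in\mathbb R^p}{\text{minimize}}\ \ \Phi(x):=F(x)+g(x),\qquad F:=\sum_{i=1}^nf_i,\tag{1}$$

where $g$ is public. The database is $\mathcal D=(f_1,\dots,f_n)$. Unmarked norms are Euclidean.

**Definition 1.** [2] *Two databases in $\mathcal F^n$ are adjacent if they differ only in the cost of one agent $j$, and $\|\nabla f_j(x)-\nabla\tilde f_j(x)\|\le\delta$ for all $x$.*

The *sensitivity* of a quantity is its largest change between adjacent databases.

**Definition 2.** [17] *A mechanism $\mathcal M$ is $(\epsilon,\gamma)$-differentially private if, for all adjacent $\mathcal D,\tilde{\mathcal D}$ and all measurable $\mathcal S$,*

$$\mathbb P(\mathcal M(\mathcal D)\in\mathcal S)\le e^\epsilon\,\mathbb P(\mathcal M(\tilde{\mathcal D})\in\mathcal S)+\gamma.\tag{2}$$

*The case $\gamma=0$ is called pure.*

We measure accuracy by

$$\operatorname{res}(x):=\min\{\|e\|:e\in\nabla F(x)+\partial g(x)\}.\tag{3}$$

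If $\operatorname{res}(x)\le k\delta$ for an integer $k$, then $k$ linear changes of size at most $\delta$ make $x$ the exact minimizer. Conversely, the minimizer of any database $k$ steps away has residual at most $k\delta$.

A residual bound also gives the usual guarantees. If $\Phi$ happens to be $\mu$-strongly convex, then $x$ is within $\operatorname{res}(x)/\mu$ of the minimizer and has excess cost at most $\operatorname{res}(x)^2/(2\mu)$. The algorithm need not know $\mu$.

### B. Differentially private proximal method

We use the Gaussian mechanism and two selection routines.

**Lemma 1.** [17, Thm. A.1] *Let $0<\epsilon,\gamma<1$ and $\sigma>\sqrt{2\log(1.25/\gamma)}/\epsilon$. Adding $\mathcal N(0,\sigma^2I)$ noise to a vector of sensitivity one is $(\epsilon,\gamma)$-differentially private.*

**Lemma 2.** *For $0<\epsilon\le1$ and $0<\gamma\le1/2$, there are $(\epsilon,\gamma)$-differentially private routines with the following guarantees, which hold with probability one.*

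1) Select *receives options with nonnegative scores of sensitivity one. Suppose that some score is zero and at most $m$ scores are below $\Delta=(2/\epsilon)\log(1+3m/\gamma)$. It returns an option with score below $\Delta$.*

2) Search *receives a function $q$ of sensitivity one on $m$ consecutive integers. Suppose that its sublevel sets are intervals and $\min q\le0$. It returns $j$ with $q(j)=O(2^{\log^*m}\epsilon^{-1}\log(2/\gamma))$.*

Select is a truncated exponential mechanism [18], and Search follows [10], [12]. Appendix A proves the versions stated here.

The algorithm uses the constants $\tau,L$ of Assumption 1 below. By rescaling $x$ and $\Phi$, we take $\delta=1$ and $nL=1$ in the algorithm and its analysis. We work with the Moreau envelope

$$\Psi(x):=\min_u\left\{\Phi(u)+\tfrac12\|u-x\|^2\right\}.\tag{4}$$

It is $1$-smooth and strongly convex with modulus $1/(\kappa+1)\ge1/(2\kappa)$.

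The algorithm maintains a public affine subspace $H$. Let $\nabla_H$ be the gradient projected onto the directions of $H$. For $c\in H$, a step $h>0$ and a tilt $z$ parallel to $H$, define

$$X_h^z(c):=\underset{x\in H}{\arg\min}\left\{\Psi(x)-\langle z,x\rangle+\frac{\|x-c\|^2}{2h}\right\},\qquad Y_h^z(c):=\frac{c-X_h^z(c)}h.\tag{5}$$

Thus $Y_h^z(c)=\nabla_H\Psi(X_h^z(c))-z$. We omit $z$ when it is zero. Each occurrence of $\xi$ is a fresh $\mathcal N(0,\sigma^2I)$ vector parallel to $H$, and $\widehat Y:=Y+\xi$.

Fix $\epsilon\in(0,1]$, $\gamma\in(0,1/2]$ and a failure probability $\beta\in(0,1/2]$. Define the absolute constants

$$\theta=10^{-6},\quad C_1=4/\theta,\quad T=(2C_1/\theta)^2,\quad C_2=(2T+50)C_1,\quad C_3=8(3C_1+2C_2).$$

For a sufficiently large absolute constant $C_0$, set

$$\Lambda=\log\frac{2p}{\epsilon\gamma\beta},\qquad A=\left\lceil\frac{C_0\sqrt p\,2^{\log^*\kappa}\Lambda^3}{\epsilon}\right\rceil,\qquad B=A\sqrt p.\tag{6}$$

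Let $M$ be the least power of two that is at least $B^4$, and let $S=\lceil\log_2(C_3\sqrt p)\rceil$. The algorithm draws at most $N=2+p(T+2+4\log_2M+19S)$ Gaussian vectors. Set

$$\sigma=\frac6\epsilon\sqrt{N\log\frac2\gamma\,\log\frac{5N}\gamma},\qquad\epsilon_1=\frac\epsilon{\sqrt{32p\log(2/\gamma)}},\qquad\gamma_1=\frac\gamma{8p}.\tag{7}$$

The calls to Select and Search below use the parameters $(\epsilon_1,\gamma_1)$.

---

**Algorithm 1** Differentially Private Proximal Method

1. Set $H=\mathbb R^p$, $\eta=2\kappa$ and $c=\arg\min\Psi+2\kappa\xi$.
2. Repeat the following phase $p$ times.
   - (a) Set $c_0=c$. For $t=0,\dots,T$, set $\hat y_t=\widehat Y_\eta(c_t)$ and $c_{t+1}=c_t-\eta\hat y_t$. Choose $t<T$ minimizing $\|\hat y_{t+1}-\hat y_t\|$.
   - (b) If $\|\hat y_t\|\ge B$, set $(a,a',h)=(c_t,c_{t+1},\eta)$. Otherwise set $(a,a',h)=\text{Jump}(c_t,\eta)$.
   - (c) Set $(a,a',\eta)=\text{Straighten}(a,a',h)$.
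   - (d) Set $c=(a+a')/2$ and replace $H$ by $\{x\in H:\langle x-c,a'-a\rangle=0\}$.
3. Output $\hat x=\operatorname{prox}_g(c-\nabla F(c)-\xi)$, where this last $\xi$ is $p$-dimensional.

**Refine**$(c,h,h',z)$: While $h>h'$, replace $c$ by $c-h\widehat Y_h^z(c)$ and then halve $h$. Return $c$.

**Jump**$(c,\eta)$: Fix an orthonormal basis $(e_i)$ of the directions of $H$, and take $\|\cdot\|_\infty$ in this basis. Define

$$G(x)=\Psi(x)+\frac{\|x-c\|^2}{2\eta},\qquad E(r)=\min_{x\in H}\max_{x'\in H}\big\{G(x)-G(x')+r\|x'-x\|_\infty\big\}.\tag{8}$$

1. For $0\le j\le J:=\lceil\log_2(3\kappa)\rceil$, let $I_j$ count the $i\in\{1,\dots,A\}$ with $E(i\sqrt p)<2^{-j-2}\eta$. Put $I_{-1}=A$. Obtain $j$ from Search with $q(j)=\max\{I_j-A/2,\ A/2-I_{j-1}\}$. Set $h_i=2^{-j}\eta/M^i$ for $i=0,1,2,3$.
2. Set $a=\text{Refine}(X_\eta(c)+h_0\xi,\,h_0,\,h_3,\,0)$.
3. Select $z$ among the vectors $(c-a)/\eta\pm2Be_i$, with $m=2p$ and scores $\max\{0,\ A-1-\|Y_{h_1}^z(a)\|\}$.
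4. Set $a'=\text{Refine}(a,h_2,h_3,z)$.
5. Return $a$, $a'$ and $h=\min\{\eta,\ \theta\|a'-a\|/(60B)\}$.

**Straighten**$(a,a',h)$: Repeat the following round $S$ times, and return the final triple.

1. Set $h^+=h/36$, $\hat a=a-(h-h^+)\widehat Y_h(a)$ and $\hat a'=a'-(h-h^+)\widehat Y_h(a')$.
2. For $i=1,\dots,17$, set $m_i=\hat a+\frac i{18}(\hat a'-\hat a)$ and $\hat w_i=\widehat Y_{h^+}(m_i)$.
3. Choose $i\le16$ minimizing $\langle\hat a'-\hat a,\hat w_{i+1}-\hat w_i\rangle$. Replace $(a,a',h)$ by $(m_i,m_{i+1},h^+)$.

---

Refine alone could reduce the step from $2\kappa$ to one, but it would release about $\log_2\kappa$ noisy vectors. Step sizes can be skipped when the proximal point barely depends on the data, which fails as long as $H$ contains a weakly curved direction. Each phase therefore removes one such direction. Jump locates the length scale at which one appears and returns a segment along it. Straighten makes this segment long relative to the step. Step 2(a) keeps the gradient within $H$ from accumulating over the phases.

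## III. Analysis of Privacy and Accuracy

This section proves the privacy and accuracy of Algorithm 1 and then gives lower bounds. We use two assumptions.

**Assumption 1.** *$\mathcal F$ is the class of differentiable $\tau$-strongly convex functions with $L$-Lipschitz gradients, where $0<\tau\le L$ are public. We write $\kappa=L/\tau$.*

**Assumption 2.** *The function $g:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex.*

The conditions in Assumption 1 are those of [2]. Assumption 2 drops the subgradient condition of [2] and allows hard constraints. We need no bound on the gradients or on the location of the minimizer.

### A. Condition for Differential Privacy

**Lemma 3.** [17], [19] *Suppose that a mechanism emits a fixed number of signals. For all adjacent databases and every history, let the two conditional laws of the $i$-th signal satisfy (2) with fixed parameters $(\epsilon^{(i)},\gamma^{(i)})$. Then the mechanism is $(\sum_i\epsilon^{(i)},\sum_i\gamma^{(i)})$-differentially private. With $V=\sum_i(\epsilon^{(i)})^2$, it is also $(V/2+\sqrt{2V\log(1/\gamma')},\ \gamma'+\sum_i\gamma^{(i)})$-differentially private for every $\gamma'\in(0,1)$.*

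Some of our steps are private only when earlier calls to Select and Search have met their guarantees. It suffices to check Lemma 3 on histories where these guarantees hold for both databases. On a history that violates them for one database, we may redefine that database's next-step law to equal the other's. Such histories have probability zero under that database, so neither transcript law changes.

The delicate release is in Step 2 of Jump. Its noise is scaled by $h_0$, which can be far below the worst-case sensitivity $\eta$.

**Lemma 4.** *Suppose Assumptions 1, 2 hold and $\eta\le2\kappa$. The function $q$ in Jump satisfies the hypotheses of Search. For every value $j$ that Search can return:*

1) *$X_\eta(c)$ changes by at most $h_0$ when the database is replaced by an adjacent one;*

2) *for every $a\in H$, some option in Step 3 has score zero.*

**Theorem 1.** *Suppose Assumptions 1, 2 hold. With the parameters (6) and (7), Algorithm 1 is $(\epsilon,\gamma)$-differentially private, even if all its noisy vectors and selections are published.*

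Both proofs are in Appendix B. The function $E$ measures how far the proximal point can move under a perturbation of size $r$. Adjacent databases shift its argument by at most $\sqrt p$, whatever the conditioning. This allows Search to find a scale above the movement caused by one agent and, up to a factor $4B$, below the movement caused by some tilt of size $B$.

### B. Accuracy Analysis

Let $\nu=\sigma\sqrt{2\log(4pN/\beta)}$ and $b=\nu\sqrt p$. Let $\mathcal G$ be the event that:

- every noise vector has norm at most $b$;
- each noise vector in Step 4 of Jump has a component of magnitude at most $\nu$ along $Y_{h_1}^z(a)$;
- each noise vector in Step 2 of Straighten has a component of magnitude at most $\nu$ along $\hat a'-\hat a$.

These directions are determined before the corresponding noise is drawn. A union bound over at most $(p+1)N$ scalar Gaussians gives $\mathbb P(\mathcal G)\ge1-\beta$.

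**Lemma 5.** *On $\mathcal G$, if $\|Y_\eta(c)\|\le2B$, then Jump returns $(a,a',h)$ with $h\le\eta$ and*

$$\|a-c\|\le11B\eta,\quad\frac{\|a'-a\|}h=\frac{60B}\theta,\quad\|Y_h(a)\|\le6B,\quad\|Y_h(a')-Y_h(a)\|\le60B.$$

**Lemma 6.** *Let $r=(a'-a)/h$ and $\rho=\|r\|$. Suppose $\rho\ge B$ and $\|Y_h(a')-Y_h(a)\|\le\theta\rho$. On $\mathcal G$, the output $(a_S,a_S',h_S)$ of Straighten satisfies*

$$\big\|2^{-S}(a_S'-a_S)/h_S-r\big\|\le\rho/20.\tag{9}$$

*Moreover, every $x$ on the segment $[a_S,a_S']$ satisfies*

$$\|Y_{h_S}(x)-Y_h(a)\|\le\rho/20,\qquad\|x-a\|\le h\,(2\|Y_h(a)\|+3\rho).\tag{10}$$

These lemmas are proved in Appendices C and D. They lead to the main theorem.

**Theorem 2.** *Under Assumptions 1, 2, with probability at least $1-\beta$, Algorithm 1 satisfies $\operatorname{res}(\hat x)\le\Gamma\delta$, where*

$$\Gamma:=41C_1pA=O\!\left(\frac{p^{3/2}\,2^{\log^*\kappa}}\epsilon\log^3\frac{2p}{\epsilon\gamma\beta}\right).\tag{11}$$

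*The algorithm solves $O(p^2A)$ convex programs exactly. Its remaining work is polynomial in $p$, $A$ and $\log(2\kappa)$ in real arithmetic.*

The proof is in Appendix E, and its outline is as follows. Each phase produces a segment with gradient $O(B)$ near both ends. The final center stays within a fraction $O(1/\sqrt p)$ of the segment's length from its midpoint. Monotonicity of the gradient then bounds the final derivative along that segment. The $p$ segments are orthogonal, so the bounds add in squares.

Because $\kappa$ enters so weakly, strong convexity can be supplied artificially at almost no cost.

**Corollary 1.** *Let the costs be convex with $L$-Lipschitz gradients, let Assumption 2 hold, and fix $R>0$. Run Algorithm 1 on the costs $f_i(x)+\delta\|x\|^2/(2nR)$, for which $\kappa=1+nLR/\delta$. This is $(\epsilon,\gamma)$-differentially private. If (1) has a minimizer of norm at most $R$, then with probability at least $1-\beta$ the residual for the original problem is at most $(2\Gamma+1)\delta$.*

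*Proof.* The added term preserves adjacency. The new objective is $(\delta/R)$-strongly convex, and its minimizer has norm at most $R$. Theorem 2 therefore gives $\|\hat x\|\le(\Gamma+1)R$. Removing the added term changes the residual by at most $(\Gamma+1)\delta$. ∎

### C. Lower Bounds and Pure Differential Privacy

**Theorem 3.** *Let Assumption 1 hold, with $g=0$, $\kappa\ge500n$, $0<\epsilon\le1$ and $\gamma\le\epsilon/200$. For every $(\epsilon,\gamma)$-differentially private mechanism, there is a database on which, with probability at least $1/2$,*

$$\operatorname{res}(\hat x)\ge\frac{\delta\sqrt p}{200\,\epsilon}\,2^{\log^*(\kappa/n)}.\tag{12}$$

**Theorem 4.** *Under Assumptions 1, 2, for $0<\epsilon\le1$, some $(\epsilon,0)$-differentially private mechanism has residual $O(\delta(p\log(2\kappa)+\log(1/\beta))/\epsilon)$ with probability at least $1-\beta$. If $g=0$ and $\kappa\ge500n$, then every $(\epsilon,0)$-differentially private mechanism has, on some database, residual at least $\delta p\log(\kappa/n)/(8\epsilon)$ with probability at least $1/2$.*

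The proofs are in Appendix F. If also $\kappa\ge n^2$, then $\log(\kappa/n)\ge\frac12\log\kappa$ and $\log^*(\kappa/n)\ge\log^*\kappa-1$. Hence, for fixed $n$, $p$, $\epsilon\le1$ and $0<\gamma\le\epsilon/200$, the best residual is $\Theta(2^{\log^*\kappa})$ as $\kappa\to\infty$. For $\gamma=0$ it is $\Theta(\log\kappa)$.

## IV. Application to Resource Allocation

Consider $p$ divisible resources with public supply $\bar w$. Agent $i$ has a private nonempty compact convex set $\mathcal W_i$ of bundles, each of norm at most $\delta/2$. It also has a private continuous $\mu$-strongly concave utility $U_i$ on $\mathcal W_i$. At prices $x$, it demands

$$w_i(x)=\underset{w\in\mathcal W_i}{\arg\max}\{U_i(w)-\langle x,w\rangle\}.$$

Prices $x\ge0$ are an *equilibrium* for $\bar w$ if $\sum_iw_i(x)\le\bar w$, with equality for each resource of positive price.

**Corollary 2.** *Fix $R>0$ and let $\kappa=1+nR/(\mu\delta)$. There is a mechanism that publishes prices $\hat x$ and is $(\epsilon,\gamma)$-differentially private under replacement of any one pair $(\mathcal W_i,U_i)$. If equilibrium prices of norm at most $R$ exist, then with probability at least $1-\beta$, $\hat x$ is an exact equilibrium for a supply $\bar w'$ with $\|\bar w'-\bar w\|\le(2\Gamma+1)\delta$.*

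*Proof.* Let $f_i(x)=\max_{w\in\mathcal W_i}\{U_i(w)-\langle x,w\rangle\}$. This function is convex, and its gradient $-w_i(x)$ is $(1/\mu)$-Lipschitz. Replacing an agent changes the gradient by at most $\delta$. Let $g(x)=\langle\bar w,x\rangle$ for $x\ge0$, and $g(x)=+\infty$ otherwise. Then $e\in\partial\Phi(x)$ holds exactly when $x$ is an equilibrium for $\bar w-e$. Apply Corollary 1. ∎

Each agent receives its best bundle at the published prices. By the first welfare theorem, the allocation maximizes total utility for the supply $\bar w'$. The welfare guarantee of private dual decomposition [21] degrades linearly in an a priori bound on the prices, an assumption also noted in [2]. Here that bound affects only the supply adjustment, and only through $2^{\log^*\kappa}$.

## V. Conclusion

We have studied how far a database must be moved for a private output to become its exact minimizer. For fixed dimension, number of agents and privacy parameters in the stated range, this distance grows as $\log\kappa$ under pure differential privacy and as $2^{\log^*\kappa}$ under approximate differential privacy. The upper bounds hold for every closed convex regularizer. It remains open whether the factor $p^{3/2}$ can be lowered to $\sqrt p$, and whether the same guarantee is possible with limited communication between the agents and the coordinator.

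## Appendix A: Proof of Lemma 2

*Select.* Sample an option with probability proportional to $W=\max\{0,e^{\epsilon(\Delta-u)/2}-1\}$, where $u$ is its score. Only options with $u<\Delta$ can be returned.

For adjacent databases, $W\le e^{\epsilon/2}\tilde W+e^{\epsilon/2}-1\le e^{\epsilon/2}\tilde W+1$. At most $m$ weights are nonzero, so $W(\mathcal S)\le e^{\epsilon/2}\tilde W(\mathcal S)+m$ for every set $\mathcal S$ of options, and symmetrically. Both total weights $Z,\tilde Z$ are at least $3m/\gamma$. Hence $\tilde Z/Z\le e^{\epsilon/2}+\gamma/3$, and

$$\frac{W(\mathcal S)}Z\le e^{\epsilon/2}\Big(e^{\epsilon/2}+\frac\gamma3\Big)\frac{\tilde W(\mathcal S)}{\tilde Z}+\frac\gamma3\le e^\epsilon\frac{\tilde W(\mathcal S)}{\tilde Z}+\gamma.$$

*Search.* Each level of the following recursion calls Select once, allowing four scores below its threshold $\Delta$. If $m\le4$, use the scores $\max\{q,0\}$.

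Otherwise, for $0\le s\le\lfloor\log_2m\rfloor$, let $w(s)$ be the minimum of $\max_Iq$ over intervals $I$ of $2^s$ points. Set $w(s)=\infty$ for larger $s$. The function $w$ is nondecreasing, its finite values have sensitivity one, and $w(0)\le0$. Let $k'$ be the error guarantee of the recursive call, and apply that call to

$$q'(s)=\max\{w(s)-k'-\Delta,\ \ k'+\Delta-w(s+1)\},\qquad0\le s\le\lfloor\log_2m\rfloor.$$

The sublevel sets of $q'$ are intervals, and $q'\le0$ at the largest $s$ with $w(s)\le k'+\Delta$. The returned $s$ satisfies $w(s)\le2k'+\Delta$ and $w(s+1)\ge\Delta$.

Now run Select on the multiples $j$ of $2^s$ in the domain, with scores

$$u(j)=\max\Big\{0,\ \ q(j)-2k'-\Delta,\ \min_{|i-j|<2^s}q(i)\Big\}.$$

The interval $\{q\le2k'+\Delta\}$ has at least $2^s$ points and contains a minimizer of $q$, so some score is zero. The interval $\{q<\Delta\}$ has fewer than $2^{s+1}$ points, so at most four scores are below $\Delta$. The output satisfies $q(j)<2k'+2\Delta$.

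The recursion has depth $t\le\log^*m+O(1)$. Number the levels from the bottom, starting at zero. Give level $i$ the fraction $1/((i+1)(i+2))$ of both $\epsilon$ and $\gamma$, and call its threshold $\Delta_i$. Privacy follows from Lemma 3 and the paragraph after it. The error is at most $2^{t+1}\sum_i2^{-i}\Delta_i=O(2^t\epsilon^{-1}\log(2/\gamma))$. ∎

## Appendix B: Proofs of Lemma 4 and Theorem 1

*Parameters.* From here on, constants in $O(\cdot)$ are absolute and do not depend on $C_0$. Put $\lambda=\log C_0+\log^*\kappa+\Lambda$. Then $\log B=O(\lambda)$, $N=O(p\lambda)$ and $\nu=O(\sqrt p\,\lambda^2/\epsilon)$. Consequently,

$$\frac{b\log B}B=\frac{\nu\log B}A=O\!\left(\frac{\log^3C_0}{C_0}\right).\tag{13}$$

The errors of Search and Select in Jump are $O(\sqrt p\,2^{\log^*\kappa}\Lambda^{3/2}/\epsilon)$. We take $C_0$ so large that these errors are at most $A/4$, that (13) is below the finitely many absolute thresholds used later, and that $A\ge10^3$. Note that $S$ and $\log M$ are $O(\log B)$.

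*Proximal facts.* We use three facts.

**(P1)** *The vectors $\nabla\Psi(x)$, $(\arg\min\Psi)/(2\kappa)$ and $Y_h^z(c)$ have sensitivity at most one.*

Suppose two $(1/h)$-strongly convex functions differ by a $1$-Lipschitz function, and let $x,\tilde x$ be their minimizers. Adding the two quadratic growth inequalities gives $\|x-\tilde x\|^2/h\le\|x-\tilde x\|$. Apply this first to (4), then to $\Psi$, and then to (5).

**(P2)** *For $c,c'\in H$, we have $\langle Y_h(c)-Y_h(c'),c-c'\rangle\ge h\|Y_h(c)-Y_h(c')\|^2$.*

This is monotonicity of $\nabla_H\Psi$ at $X_h(c)$ and $X_h(c')$.

**(P3)** *For $c,x\in H$, we have $\|Y_h^z(c)\|^2\le\|\nabla_H\Psi(x)-z\|^2+\|c-x\|^2/h^2$.*

Write $y=Y_h^z(c)$, $y'=\nabla_H\Psi(x)-z$ and $e=(c-x)/h$. Monotonicity gives $\langle y-y',e-y\rangle\ge0$, so $y$ lies in the ball with diameter $[y',e]$. Thus $\|y\|\le\frac12\|y'+e\|+\frac12\|y'-e\|\le(\|y'\|^2+\|e\|^2)^{1/2}$.

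*Proof of Lemma 4.* The function $E$ is nondecreasing. For adjacent databases, $\tilde G-G$ is $\sqrt p$-Lipschitz in $\|\cdot\|_\infty$. Hence $\tilde E(r)\le E(r+\sqrt p)$, and symmetrically. It follows that $I_j$ and $q$ have sensitivity one. Since $I_j$ is nonincreasing in $j$, the sublevel sets of $q$ are intervals.

The function $G$ is $(1+1/\eta)$-smooth. Moving from any $x$ along whichever of $\pm e_1$ has nonpositive derivative gives

$$E(1)\ge\max_{t\ge0}\Big\{t-\tfrac12(1+1/\eta)t^2\Big\}=\frac\eta{2(1+\eta)}\ge2^{-J-1}\eta.$$

So $I_J=0$, and $q\le0$ at the first $j$ with $I_j\le A/2$. This verifies the hypotheses of Search.

A returned $j$ has $q(j)\le A/4$, so $I_j<A$ and $I_{j-1}\ge2$. Therefore

$$E(B)\ge h_0/4,\qquad\text{and}\qquad E(2\sqrt p)<h_0/2\ \text{ if }j\ge1.\tag{14}$$

For claim 1, the case $j=0$ is (P1). For $j\ge1$, let $x$ attain the minimum defining $E(2\sqrt p)$. Every $u\in H$ with $\|\nabla_HG(u)\|\le1$ satisfies

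$$E(2\sqrt p)\ge G(x)-G(u)+2\|u-x\|\ge\|u-x\|.$$

Both $X_\eta(c)$ and $\tilde X_\eta(c)$ are such points, so (14) proves the claim.

For claim 2, take $x=X_\eta(c)$, the minimizer of $G$, in (8). This gives

$$E(B)\le\max_{v\in\{\pm Be_i\}}B\,\|X_\eta^v(c)-X_\eta(c)\|.$$

By (14), some $X_\eta^v(c)$ is at least $h_0/(4B)$ from $X_\eta(c)$. One of these two points, called $u$, satisfies $\ell:=\|u-a\|\ge h_0/(8B)$. Redefine $v=\nabla_HG(u)$, which is zero or of the form $\pm Be_i$.

Let $d=(u-a)/\ell$. Choose $w\in\{\pm2Be_i\}$ with $\langle w,d\rangle=2B\|d\|_\infty$, and put $w'=w-v$. Then $\|w'\|\le3B$ and $\langle w',d\rangle\ge B\|d\|_\infty\ge A$.

Consider the option $z=(c-a)/\eta+w$, and write $y=-Y_{h_1}^z(a)$. Monotonicity of $\nabla_H\Psi$ at $a+h_1y$ and $u$ gives

$$\langle w'-y+\ell d/\eta,\ h_1y-\ell d\rangle\ge0.$$

If $h_1\|y\|>\ell$, then $\|y\|>M/(8B)\ge A$. Otherwise the term $\ell d/\eta$ contributes a nonpositive amount and can be dropped. Using $\langle w'-y,y\rangle\le\|w'\|^2/4$, we obtain

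$$\|y\|\ge\langle y,d\rangle\ge A-\frac{9B^2h_1}{4\ell}\ge A-\frac{18B^3}M\ge A-1.$$

In both cases this option has score zero. ∎

*Proof of Theorem 1.* The subspaces, centers, tilts and step sizes are functions of earlier noisy vectors and selections. Also, $\eta\le2\kappa$ always holds. Pad the phases with constant signals so that the schedule of releases is fixed.

By (P1), Definition 1 and Lemma 4, each of the $N$ Gaussian releases is, after rescaling, a vector that differs by at most one between the two databases, plus $\xi$. By Lemma 1, it has privacy parameters $\epsilon/\sqrt{16N\log(2/\gamma)}$ and $\gamma/(4N)$. By (P1) and Lemmas 2 and 4, each of the $2p$ selection calls has parameters $(\epsilon_1,\gamma_1)$.

Thus $V=\epsilon^2/(8\log(2/\gamma))$, and the additive parameters sum to $\gamma/2$. Lemma 3 with $\gamma'=\gamma/2$ completes the proof. ∎

## Appendix C: Proof of Lemma 5

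A step of Refine puts the new center within $hb$ of the old proximal point and then halves $h$. By (P3), it increases $\|Y\|^2$ by at most $4b^2$.

In Step 2, (P3) shows that $\|Y\|$ starts at no more than $2B+b$. By (13), it stays at most $3B$. Summing the moves gives

$$\|a-c\|\le2B\eta+h_0b+2h_0(3B+b)\le11B\eta.$$

Hence $\|z\|\le13B$. Applying (P3) with $x=X_{h_3}(a)$ gives, for all $h\ge h_3$,

$$\|Y_h(a)\|\le6B,\qquad\|Y_h^z(a)\|\le19B.\tag{15}$$

In Step 4, $\|Y^z\|$ therefore stays at most $20B$, and all centers and proximal points lie within $42Bh_2$ of $a$. Applying (P3) with $x=X_{h_3}^z(a')$ gives $\|Y_h(a')\|\le33B+20B=53B$ for all $h\ge h_3$.

It remains to show that $a'$ is far from $a$. Write $Y_{h_1}^z(a)=-sd$ with $s>0$ and $\|d\|=1$. The guarantee of Select and (15) give $A/2\le s\le19B$. Consider any step of Refine in Step 4, with proximal point $x$ and $y=\nabla_H\Psi(x)-z$. Monotonicity at $x$ and $a+h_1sd$ gives $\langle-sd-y,\ h_1sd+a-x\rangle\ge0$. Therefore

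$$\langle-y,d\rangle\ge s-\frac{39B\cdot42Bh_2}{h_1s}\ge s-1.$$

On $\mathcal G$, a step of size $h$ thus advances the center along $d$ by at least $h(s-1-\nu)\ge h$. So $h_2\le\|a'-a\|\le42Bh_2$. Since $M\ge60B/\theta$, the number $\theta\|a'-a\|/(60B)$ lies in $[h_3,\eta]$. It is the returned step, and all the claims follow. ∎

## Appendix D: Proof of Lemma 6

For a triple $(a,a',h)$, put $r=(a'-a)/h$, $w=Y_h(a')-Y_h(a)$ and $Q=\langle r,w\rangle$. By (P2), $\langle r,Y_h(\cdot)\rangle$ is nondecreasing along $[a,a']$. Using (P2) again, every $x$ on this segment satisfies

$$\|Y_h(x)-Y_h(a)\|^2\le Q.\tag{16}$$

Consider one round, and mark the new quantities by $+$. Let $\bar a,\bar a'$ be the values that $\hat a,\hat a'$ would have without noise. Since $\bar a=X_h(a)+h^+Y_h(a)$, we have $Y_{h^+}(\bar a)=Y_h(a)$, and likewise for $\bar a'$. The vector $\bar r=(\bar a'-\bar a)/h=r-\frac{35}{36}w$ satisfies $\langle\bar r,w\rangle\le Q$.

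Extend the points $m_i$ by $m_0=\bar a$ and $m_{18}=\bar a'$. For $0\le i\le17$, define

$$d_i=\frac{m_{i+1}-m_i}{h^+},\qquad w_i=Y_{h^+}(m_{i+1})-Y_{h^+}(m_i),\qquad Q^{(i)}=\langle d_i,w_i\rangle.$$

Then $\sum_iw_i=w$, and $Q^{(i)}\ge\|w_i\|^2$ by (P2). Each $m_i$ is within $hb$ of $\bar a+\frac i{18}(\bar a'-\bar a)$, so $\|d_i-2\bar r\|\le72b$. Hence

$$\sum_iQ^{(i)}\le2Q+72b\sum_i\|w_i\|\le2Q+\frac12\sum_iQ^{(i)}+O(b^2),$$

which gives $\sum_iQ^{(i)}\le4Q+O(b^2)$.

For the sixteen eligible pieces, $d_i=r^+=2(\hat a'-\hat a)/h$. On $\mathcal G$, the noisy estimate $\langle r^+,\hat w_{i+1}-\hat w_i\rangle$ of each $Q^{(i)}$ has error at most $2\nu\|r^+\|$. We conclude that

$$Q^+\le Q/4+O(b^2)+4\nu\|r^+\|,\qquad\|r^+-2r\|\le2\sqrt Q+4b,\tag{17}$$

$$\|Y_{h^+}(a^+)-Y_h(a)\|\le\sum_i\|w_i\|\le9\sqrt Q+O(b).\tag{18}$$

Index the rounds by $s$, so that $Q_0\le\theta\rho^2$. We prove by induction that $\|2^{-s}r_s-r_0\|\le\rho/20$. If this holds through round $s\le S$, then (17) gives $Q_j\le4^{-j}\theta\rho^2+O(b^2+2^j\nu\rho)$ for $j\le s$. Since $2^S\nu\le2C_3b$ and $\rho\ge B$, (13) yields

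$$\sum_{j\le s}\big(\sqrt{Q_j}+b\big)\le2\sqrt\theta\,\rho+O\big(Sb+\sqrt{b\rho}\big)\le3\sqrt\theta\,\rho.\tag{19}$$

For $s<S$, summing the second inequality in (17) gives $\|2^{-s-1}r_{s+1}-r_0\|\le6\sqrt\theta\rho<\rho/20$. This completes the induction and proves (9).

By (16), (18) and (19), the total change of $Y$, up to any point of any intermediate or final segment, is at most $27\sqrt\theta\rho+O(Sb)\le\rho/20$. This is the first claim of (10).

Finally, round $s$ moves the first endpoint by at most

$$36^{-s}h\big(\|Y_h(a)\|+\rho/20+b+2^{s+1}\rho\big),$$

where $a,h$ are the inputs. The last segment has length at most $36^{-S}2^{S+1}h\rho$. Summing these geometric series proves the second claim of (10). ∎

## Appendix E: Proof of Theorem 2

Work on $\mathcal G$. We show that each phase starts with

$$\|Y_\eta(c)\|\le C_1B.\tag{20}$$

This holds initially by (P3), applied at the minimizer of $\Psi$.

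*Step 2(a).* Let $y_t=Y_\eta(c_t)$ and $\hat y_t=y_t+\xi_t$. Applying (P2) to $c_t$ and $c_{t+1}$ and rearranging gives

$$\|y_{t+1}\|^2\le\|y_t\|^2-\|y_{t+1}-y_t+\xi_t\|^2+\|\xi_t\|^2.$$

Thus all $y_t$ and $\hat y_t$ have norm at most $2C_1B$. Also, some $t<T$ has $\|y_{t+1}-y_t\|\le C_1B/\sqrt T+2b$. The chosen $t$ therefore satisfies

$$\|y_{t+1}-y_t\|\le C_1B/\sqrt T+6b\le\theta B.$$

*Steps 2(b) and 2(c).* If $\|\hat y_t\|\ge B$, then Lemma 6 applies with $r=-\hat y_t$ and $\rho\le2C_1B$. Otherwise $\|y_t\|\le2B$, and Lemma 5 shows that Lemma 6 applies with $\rho=15C_1B$. In both cases $\|Y_h(a)\|\le2C_1B$.

Write the resulting segment as $[c^+-Dv,\ c^++Dv]$ with $\|v\|=1$, and call the new step $\eta^+$. By (9), (10) and the definition of $C_2$,

$$\eta^+\le\eta/36,\qquad\|c^+-c\|\le C_2B\eta,\qquad D\ge C_3\sqrt p\,B\eta^+/4.\tag{21}$$

Moreover, $\|Y_{\eta^+}\|\le3C_1B$ on the segment, where $Y$ still refers to the old subspace.

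*Step 2(d).* By (21), the continuous function $s\mapsto s-\eta^+\langle v,Y_{\eta^+}(c^++sv)\rangle$ changes sign on $[-D,D]$. At a zero $s$, let $y=Y_{\eta^+}(c^++sv)$, and let $P$ be the projection orthogonal to $v$. The corresponding proximal point is $c^+-\eta^+Py$. It lies in the new subspace and satisfies the optimality condition of (5) there, with center $c^+$. So the value of $Y_{\eta^+}(c^+)$ for the new subspace is exactly $Py$.

If Jump was called, then $\|Py\|\le6B+\rho/20\le C_1B$. Otherwise (9) gives $\|P\hat y_t\|\le\rho/20$, and so $\|Py\|\le\rho/10+b\le C_1B$. This restores (20).

*The final point.* Let $c^{(j)},\eta_j,D_j,v_j$ be the quantities produced by phase $j$, and let $x=c^{(p)}$. The vectors $v_j$ form an orthonormal basis. By (21), $\|x-c^{(j)}\|\le2C_2B\eta_j$.

Let $H$ be the subspace in force during phase $j$, which contains $x$. Let $x_\pm=X_{\eta_j}(c^{(j)}\pm D_jv_j)$. Then $\|\nabla_H\Psi(x_\pm)\|\le3C_1B$, and

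$$x_\pm-x=D_j(\pm v_j+e_\pm),\qquad\|e_\pm\|\le\frac{(3C_1+2C_2)B\eta_j}{D_j}\le\frac1{2\sqrt p}.$$

Monotonicity gives $\langle\nabla\Psi(x),x_\pm-x\rangle\le\langle\nabla_H\Psi(x_\pm),x_\pm-x\rangle$. Hence

$$|\langle\nabla\Psi(x),v_j\rangle|\le5C_1B+\frac{\|\nabla\Psi(x)\|}{2\sqrt p}.$$

Taking the Euclidean norm over $j$ yields $\|\nabla\Psi(x)\|\le10C_1\sqrt p\,B=10C_1pA$.

*Step 3.* Let $u=x-\nabla\Psi(x)$ be the minimizer in (4), so that $u=\operatorname{prox}_g(x-\nabla F(u))$. Both $\operatorname{prox}_g$ and $\nabla F$ are $1$-Lipschitz, so $\|\hat x-u\|\le\|x-u\|+\|\xi\|$. Since $x-\hat x-\nabla F(x)-\xi\in\partial g(\hat x)$,

$$\operatorname{res}(\hat x)\le2\|\hat x-x\|+\|\xi\|\le4\|\nabla\Psi(x)\|+3\|\xi\|.\tag{22}$$

This is at most $41C_1pA$. Undoing the rescaling multiplies it by $\delta$.

*Work.* Each evaluation of (5) is one convex program, jointly in the variables of (4) and (5). With $G^*(v)=\max_{x\in H}\{\langle v,x\rangle-G(x)\}$, we have

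$$E(r)=\min_{x\in H}\Big\{G(x)+\max_{v\in\{\pm re_i\}}\big[G^*(v)-\langle v,x\rangle\big]\Big\}.$$

So each value of $E$ takes at most $2p+1$ convex programs. There are at most $pA$ such values and $O(N+p^2)$ other programs. Search runs on $O(\log(2\kappa))$ points. ∎

## Appendix F: Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We use the random-prefix recursion of [11] with the doubling of [12], and then embed it in (1).

Let $\mathcal C(m,k)$ be the set of nondecreasing $\phi:\{0,\dots,m\}\to[-k,k]$ with $\phi(0)=-k$ and $\phi(m)=k$. Two such functions are adjacent if they differ by at most one everywhere. An answer $j\in\{1,\dots,m\}$ is *correct* if $\phi(j-1)<k$ and $\phi(j)>-k$.

Put $m_0=100$, $m_{t+1}=m_t^{m_t}$ and $k_t=2^{t-1}\lceil1/\epsilon\rceil$. We construct distributions on $\mathcal C(m_t,k_t)$ under which every $(\epsilon,\gamma)$-private mechanism is correct with probability at most $0.15+\sum_{s<t}1/m_s<1/4$.

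For $t=0$, let $\phi$ jump from $-k_0$ to $k_0$ at a uniformly random position, which is the only correct answer. Any two such functions are joined by $\lceil1/\epsilon\rceil$ adjacency steps. Iterating (2) bounds the success probability by $e^2/100+2e^2\gamma/\epsilon<0.15$.

For the inductive step, draw $\phi\in\mathcal C(m,k)$ from the current distribution. Identify $\{1,\dots,m^m\}$ with the strings of length $m$ over $m$ letters, in lexicographic order. Draw a uniform string $\omega$, and let $\ell(x)$ be the length of the common prefix of $x$ and $\omega$. For $1\le x<m^m$, define

$$\phi'(x)=\begin{cases}\phi(\ell(x))-k,&x<\omega,\\ k-\phi(\ell(x+1)),&x\ge\omega.\end{cases}$$

With endpoint values $\pm2k$, we have $\phi'\in\mathcal C(m^m,2k)$. For fixed $\omega$, the map $\phi\mapsto\phi'$ preserves adjacency. A private mechanism that returns $x$ for $\phi'$ thus gives a private mechanism that returns $\max\{1,\ell(x)\}$ for $\phi$.

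If $x$ is correct for $\phi'$, then $\phi(\ell(x))>-k$. Let $\ell^*$ be the first index at which $\phi=k$. The function $\phi'$ depends on $\omega$ only through its first $\ell^*$ letters, so $\mathbb P(\ell(x)>\ell^*)\le1/m$. Outside this event, a correct $x$ gives a correct $\ell(x)$. This completes the induction.

Now take the largest $t$ with $m_t\le\kappa/(5n)$, and write $m=m_t$ and $k=k_t$. Since $m_{s+1}^2\le2^{m_s^2}$ and $\log^*(m_0^2)=4$, we have $\log^*(\kappa/n)\le\log^*(m_{t+1}^2)\le t+5$.

Draw $\phi_1,\dots,\phi_p$ independently from the $t$-th distribution. Extend each by linear interpolation on $[0,m]$ and by constants outside. With $w=k\delta/(2n\tau m)$, define

$$f_1(x)=\frac\tau2\|x\|^2+\delta\sum_{l=1}^p\int_0^{x_l}\phi_l(s/w)\,ds,\qquad f_i(x)=\frac\tau2\|x\|^2\quad(i>1).$$

These costs lie in $\mathcal F$ because $\tau+2k\delta/w=\tau(1+4nm)\le L$. An adjacent change of one $\phi_l$ gives an adjacent database.

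If $|\phi_l(x_l/w)|=k$, then $|\partial_lF(x)|\ge k\delta/2$ by the choice of $w$. So $|\partial_lF(\hat x)|<k\delta/2$ implies that $\lceil\hat x_l/w\rceil$ is correct for $\phi_l$. Treating the other coordinates as internal randomness, this has probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the coordinates have $|\partial_lF(\hat x)|\ge k\delta/2$. The residual is then at least $k\delta\sqrt{p/8}$. Averaging over the draw gives a fixed database satisfying (12). ∎

*Proof of Theorem 4.* For the upper bound, use the rescaling of Section II-B. As in [8], sample $x$ with density proportional to $e^{-\epsilon\|\nabla\Psi(x)\|/4}$. By (P1), this is $(\epsilon/2,0)$-private. If $x^*$ minimizes $\Psi$, then

$$\frac{\|x-x^*\|}{2\kappa}\le\|\nabla\Psi(x)\|\le\|x-x^*\|,$$

and so $\mathbb E\,e^{\epsilon\|\nabla\Psi(x)\|/8}\le(4\kappa)^p$. Apply Step 3 of Algorithm 1 at $x$, with noise density proportional to $e^{-\epsilon\|\xi\|/2}$. This step is $(\epsilon/2,0)$-private, and $\mathbb E\,e^{\epsilon\|\xi\|/4}=2^p$. Markov's inequality and (22) give the claim.

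For the lower bound, we use a packing argument as in [20]. Put

$$k=\left\lfloor\frac{p\log(\kappa/n)}{2\epsilon}\right\rfloor,\qquad w=\frac{k\delta}{L-\tau},\qquad R=\frac{k\delta}{2n\tau}.$$

Start from the database in which every cost is $\tau\|x\|^2/2$. For $\|a\|\le R$, add to $f_1$ the convex Huber function with gradient $k\delta(x-a)/\max\{w,\|x-a\|\}$. The new cost lies in $\mathcal F$, and the new database is at most $k$ adjacency steps from the original.

If $\|x-a\|\ge w$, the derivative of the new $F$ in the unit direction of $x-a$ is at least $k\delta-n\tau R=k\delta/2$. So a residual below $k\delta/2$ requires $\|\hat x-a\|<w$.

There are at least $(R/(2w))^p\ge(\kappa/(5n))^p$ centers $a$ for which these balls are disjoint. If the mechanism hit the right ball with probability above $1/2$ for every center, then pure privacy would give

$$1>\tfrac12e^{-k\epsilon}\big(\kappa/(5n)\big)^p\ge\tfrac12\big(\sqrt{\kappa/n}/5\big)^p>1,$$

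a contradiction. Finally, $k\ge p\log(\kappa/n)/(4\epsilon)$. ∎

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[2] X. Cao, J. Zhang, H. V. Poor, and Z. Tian, "Differentially private ADMM for regularized consensus optimization," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2020.3022856.

[3] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[4] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," in *FOCS*, 2014.

[5] D. Kifer, A. Smith, and A. Thakurta, "Private convex empirical risk minimization and high-dimensional regression," in *COLT*, 2012.

[6] A. Watkins and R. Arora, "Differential privacy of gradient descent on perturbed objectives," arXiv:2610.02716, 2026.

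[7] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," in *ICML*, 2023.

[8] M. Reimherr and J. Awan, "KNG: The K-norm gradient mechanism," in *NeurIPS*, 2019.

[9] H. Asi and J. C. Duchi, "Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms," in *NeurIPS*, 2020.

[10] A. Beimel, K. Nissim, and U. Stemmer, "Private learning and sanitization: Pure vs. approximate differential privacy," in *APPROX-RANDOM*, 2013.

[11] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan, "Differentially private release and learning of threshold functions," in *FOCS*, 2015.

[12] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer, "Õptimal differentially private learning of thresholds and quasi-concave optimization," in *STOC*, 2023.

[13] A. Beimel, S. Moran, K. Nissim, and U. Stemmer, "Private center points and learning of halfspaces," in *COLT*, 2019.

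[14] K. Nissim, E. Tsfadia, and C. Yan, "Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems," arXiv preprint, 2025.

[15] K. Nissim, U. Stemmer, and S. Vadhan, "Locating a small cluster privately," in *ACM PODS*, 2016.

[16] V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," in *STOC*, 2020.

[17] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, no. 3–4, 2014.

[18] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[19] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, 2017.

[20] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *STOC*, 2010.

[21] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu, "Jointly private convex programming," in *SODA*, 2016.
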